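\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rep}{\operatorname{rep}}

\title{Boolean OMv in $n^{1+\eps}$ Time per Query\\ for Matrices That Avoid a Forest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which forbidden submatrices make Boolean Online Matrix-Vector
Multiplication (OMv) easy. Regard a fixed $0/1$ pattern $H$ as a bipartite
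graph, and say that a matrix \emph{avoids} $H$ if none of its submatrices equals
$H$ up to permuting rows and columns.

We prove that if $H$ is a forest, then for every $\eps\in(0,1)$, any $n\times n$
matrix that avoids $H$ can be preprocessed in $n^{O(1/\eps^2)}$ time so that each
Boolean product takes $O(n^{1+\eps})$ time. The algorithm is deterministic and
combinatorial. For a general forest, the best previous query time was
$\tO(n^{2-1/d})$, after near-quadratic preprocessing, where $d$ is a bound on the
VC-dimension that grows with $H$.

Together with the filters of Abboud, Akmal, Safier, and Wallheimer, this
classifies all finite families of patterns, for combinatorial algorithms with
polynomial preprocessing and under the Boolean Matrix Multiplication (BMM)
Conjecture: query time $n^{1+\eps}$ is attainable for every $\eps$ if and only if
the family contains a forest. Adaptivity is essential, since Boolean circuits
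for the same products can require $n^{2-O(1/h)}$ gates when $H$ is an $h$-vertex
path.

Our main tool is a structure theorem. The ones of a matrix that avoids a forest
can be covered by rectangles so that every row and column meets $n^{o(1)}$
rectangles, and the rows of each rectangle all have a one in some common column.
\end{abstract}

\tableofcontents

\section{Introduction}

In Online Matrix-Vector Multiplication (OMv)~\cite{HKNS15}, an algorithm
preprocesses a Boolean $n\times n$ matrix $M$ in polynomial time. It must then
return the Boolean product $Mv$ for each arriving vector $v$. In graph terms, a
query is a set of vertices and the answer is its neighborhood. Many dynamic
graph problems contain this task, and a recent line of work studies which
promises on $M$ make it easier~\cite{ABM25,KLO26,BDPST26,AASW26}.

\paragraph{VC-dimension and filters.}
Anand, van den Brand, and McCarty~\cite{ABM25} answer queries in
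$\tO(n^{2-1/d})$ time when $M$ has VC-dimension at most $d$.\footnote{The
notation $\tO$ suppresses polylogarithmic factors. Hidden constants may depend on
the forbidden patterns and on $\eps$, except that constants in exponents do not
depend on $\eps$.}
Abboud, Akmal, Safier, and Wallheimer~\cite{AASW26} show that this promise cannot
save much more than a factor of $n^{1/d}$ over unrestricted OMv. They write an
arbitrary matrix as an OR of pieces, each lying under a randomly relabeled copy
of a sparse \emph{filter} whose subgraphs all satisfy the promise.

\paragraph{Forbidden submatrices.}
The same paper studies a second promise, the exclusion of an induced bipartite
pattern $H$, and exploits it by bounding the VC-dimension. For example, excluding
the path $P_h$ bounds the dimension by $\lfloor h/2\rfloor-1$. The resulting
query time approaches $n^2$ as the pattern grows.

For dense patterns, filters show that this deterioration is to be expected. For
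forests they show nothing, because a graph with no copy of a forest has only
$O(n)$ edges. This could be a weakness of filters. A forest may contain a large
all-zero block, and then the \emph{complement} of any biclique-free graph avoids
it. Such complements carry $n^{2-c}$ bits of information, with $c\to0$ as the
block grows. We therefore ask:

\begin{quote}
\emph{Which forbidden submatrices allow Boolean OMv queries in close to linear
time? Is there a hard pattern that filters fail to detect?}
\end{quote}

\subsection{Overview of Results}

There is no such pattern. For every forest and every $\eps>0$, we achieve query
time $O(n^{1+\eps})$ after polynomial preprocessing. Every other pattern contains
a cycle, and a filter of large girth gives a conditional superlinear lower bound
for it.

The algorithm applies to classes whose VC-dimension is an arbitrarily large
constant. On some of these classes, circuits for the Boolean product need close
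to quadratic size, and integer products are almost as hard as unrestricted OMv.

The price is the preprocessing time, a polynomial whose degree grows with $H$ and
$1/\eps$. The definition of OMv permits this. However, we do not improve the
running time of~\cite{ABM25} when preprocessing is charged to only $n$ queries,
and we obtain no new bound for Triangle Detection.

\subsection{Results in More Detail}

A \emph{pattern} is a Boolean matrix $H$, which we identify with the bipartite
graph joining a column to a row whenever their entry is $1$. We write $v(H)$ for
its number of vertices. A matrix $M$ \emph{avoids} $H$ if no submatrix of $M$ can
be turned into $H$ by permuting rows and permuting columns. Both zeros and ones
must match. In particular, the matrix of an induced $H$-free bipartite graph
avoids $H$.

\subsubsection{Forest Patterns}

\begin{theorem}\label{thm:main}
Fix a forest pattern $H$ and $\eps\in(0,1)$. There is a deterministic
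combinatorial algorithm that preprocesses any $n\times n$ matrix $M$ avoiding $H$
in time $n^{O(v(H)^2/\eps^2)}$, and then computes each Boolean product $Mv$ in
worst-case time $O(n^{1+\eps})$.

More generally, given a set $U$ of columns and a set $V$ of rows, it takes
$O((|U|+|V|)\,n^{\eps})$ time to list the rows of $V$ that have a $1$ in a column
of $U$, together with one such column for each.
\end{theorem}

Table~\ref{tab:bounds} compares this with earlier bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Promise} & \textbf{Preprocessing} & \textbf{Query} & \textbf{Reference}\\
\midrule
Linear neighborhood complexity & $O(n^2)$ & $O(n)$ & \cite{BDPST26}\\
VC-dimension at most $d$ & $\tO(n^2)$ & $\tO(n^{2-1/d})$ & \cite{ABM25}\\
Induced $P_h$-free, $h\ge4$ & $\tO(n^2)$ & $\tO(n^{2-1/(\lfloor h/2\rfloor-1)})$ & \cite{AASW26,ABM25}\\
Avoids a fixed forest & $n^{O(1/\eps^2)}$ & $O(n^{1+\eps})$ & Theorem~\ref{thm:main}\\
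\bottomrule
\end{tabular}
\caption{OMv in structured matrices. The first three rows also compute integer
products. The last row is for Boolean products.}
\label{tab:bounds}
\end{table}

The second part of Theorem~\ref{thm:main} lets us explore an induced subgraph
without reading its edges.

\begin{corollary}\label{cor:connectivity}
Fix a forest pattern $H$ and $\eps\in(0,1)$. An $n$-vertex bipartite graph $G$
that avoids $H$ can be preprocessed in polynomial time so that, given any vertex
set $W$, a spanning forest of $G[W]$ is found in $O(|W|\,n^\eps)$ time.
\end{corollary}

Both results rest on the following decomposition. Here $A$ is the set of columns
and $B$ is the set of rows.

\begin{definition}[Dominated Cover]
A \emph{dominated cover} of a bipartite graph $G=(A,B,E)$ is a list of triples
$(X,Y,x)$ with $X\subseteq A$, $x\in A$, and $Y\subseteq N(x)$, such that every
edge lies in some $X\times Y$. We call each triple a \emph{rectangle} and $x$ its
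\emph{pivot}. The \emph{overlap} of the cover is the maximum, over vertices $v$,
of the number of rectangles with $v\in X\cup Y$.
\end{definition}

A rectangle may contain nonedges.

\begin{theorem}\label{thm:cover}
Fix a forest pattern $H$. Every $N$-vertex bipartite graph that avoids $H$ has a
dominated cover of overlap $2^{O(\sqrt{\log N\log\log N})}$. Such a cover can be
computed deterministically in $O(N^6)$ time.
\end{theorem}

\subsubsection{Patterns with Cycles}

As in~\cite{AASW26}, we first state hardness as an unconditional reduction from
unrestricted OMv. The last sentence of the next theorem shows that
Theorem~\ref{thm:cover} holds only for forests.

\begin{theorem}\label{thm:cycles}
Let $g\ge2$, and let $\mathcal H$ be a family of patterns, each containing a cycle
of length at most $2g$. If Boolean OMv in matrices avoiding all members of
$\mathcal H$ has polynomial preprocessing and query time $Q(n)\ge n$, then
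unrestricted Boolean OMv has a randomized algorithm with polynomial preprocessing
and query time
\[
   \tO\bigl(n^{1-1/(2g-1)}\,Q(n)\bigr).
\]
The reduction is combinatorial. Moreover, there are $n\times n$ matrices avoiding
all members of $\mathcal H$ whose dominated covers all have overlap
$\Omega(n^{1/(2g-1)})$.
\end{theorem}

To obtain a classification we use the following conjecture, in which
``combinatorial'' has its usual informal meaning.

\begin{conjecture}[BMM Conjecture; see~\cite{VW18,AASW26}]\label{conj:bmm}
No randomized combinatorial algorithm multiplies two Boolean $n\times n$ matrices
in $n^{3-\Omega(1)}$ time.
\end{conjecture}

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
Assume Conjecture~\ref{conj:bmm}. For every finite family $\mathcal H$ of
patterns, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For every $\eps>0$, Boolean OMv in matrices avoiding all members of
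$\mathcal H$ has a combinatorial algorithm with polynomial preprocessing and query
time $O(n^{1+\eps})$.
\item Some member of $\mathcal H$ is a forest.
\end{enumerate}
\end{corollary}

\subsubsection{Circuits and Integer Products}

The earlier algorithms in Table~\ref{tab:bounds} compress $M$ into a short linear
circuit and evaluate it on $v$. No method of this kind can prove
Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:barrier}
Let $h\ge3$, and let $H$ be a pattern with an $h\times h$ all-zero submatrix, such
as the path $P_{4h}$.
\begin{enumerate}[label=(\alph*)]
\item There are $n\times n$ matrices $M$ avoiding $H$ for which every Boolean
circuit of fan-in two computing $v\mapsto Mv$ has $\Omega(n^{2-2/h}/\log n)$ gates.
\item If integer products of matrices avoiding $H$ with $0/1$ vectors take time
$Q(n)\ge n$ after polynomial preprocessing, then unrestricted Boolean OMv has a
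randomized algorithm with polynomial preprocessing and query time
$\tO(n^{2/h}Q(n))$.
\end{enumerate}
\end{proposition}

\subsection{Technical Overview}

\paragraph{From a missing tree to long chords.}
We may assume that the pattern is a tree $T$. Take any distribution on the edges
of $G$, and map $T$ into $G$ by a branching random walk. The image is never an
induced copy of $T$. Hence, for some small odd $\ell\ge3$, a walk of length $\ell$
ends at a neighbor of its starting point with constant probability. These chords
form a new distribution on edges of $G$, so the argument can be applied to them.
Repeating it gives chords of arbitrarily long walks.

\paragraph{From long chords to dominated covers.}
We build the cover greedily. If the walk on the uncovered edges mixes quickly,
then the ends of a long walk are nearly independent, and frequent chords imply
that some neighborhood $N(x)$ has large measure. To force mixing, we reweight the
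uncovered edges by the maximizers of a bilinear form in an $L^p$ norm, with $p$
slightly below $2$. This yields a dominated rectangle that contains an $N^{-o(1)}$
fraction of the uncovered edges at \emph{each} of its vertices. The reweighting
appears only in the analysis. The algorithm tries every pivot and deletes
low-degree vertices.

\paragraph{From dominated covers to OMv.}
Suppose that the rows of a query $(U,V)$ are known to lie in a set $S$. Our aim is
to replace $S$ by polynomially smaller sets, all prepared in advance, while
barely increasing the total size of the queries.

During preprocessing, we group the columns into cells whose members have almost
the same neighborhood in $S$, and we compute a dominated cover for each cell. A
rectangle with very few rows already provides a smaller set. The other rectangles
are few, and we let their pivots stand in for the columns of $U$. The graph of
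these pivots is small enough that we can afford to compute a \emph{second}
dominated cover while answering the query.

Consider a rectangle of the second cover, with pivot $x$. This pivot stands in for
some $a\in U$ from the same cell. The rows of the rectangle that lie in $N(a)$ can
be reported immediately. All its other rows lie in
\[
   (N(x)\setminus N(a))\cap S.
\]
This set is small because $x$ and $a$ share a cell. It is also determined by just
two columns, although the rectangle depends on the entire query. We can therefore
prepare all such sets in advance and recurse to constant depth. Dropping the rows
in $N(a)$ is the step that would fail for integer products.

\subsection{Related Work}

\paragraph{Structured matrix-vector products.}
Exploiting rows or columns at small Hamming distance goes back to Bj\"orklund and
Lingas~\cite{BL01}, and it underlies~\cite{ABM25}. Near-linear query time is known
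for bounded twin-width~\cite{KLO26}, and linear query time for classes of linear
neighborhood complexity~\cite{BDPST26}. These results cover some small forest
patterns. Our cells use the same idea of nearly equal neighborhoods. Our lower
bounds are direct applications of the filters of~\cite{AASW26}.

\paragraph{Detecting versus counting.}
Larsen and Williams~\cite{LW17} speed up unrestricted Boolean OMv by treating
queries with many witnesses separately and storing large submatrices with few
ones. In geometry, Matou\v{s}ek's shallow cuttings~\cite{Mat92} answer halfspace
emptiness queries faster than counting queries. Our algorithm exploits the same
asymmetry, with no geometric representation available.

\paragraph{Excluding an induced forest.}
Scott, Seymour, and Spirkl~\cite{SSS23} show that bipartite graphs of small
relative degree that avoid a forest contain an all-zero block of linear size.
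Nguyen, Scott, and Seymour~\cite{NSS24} find stable sets of size $n^{1-o(1)}$ in
graphs of bounded clique number that exclude an induced forest. These are the
closest structural results that we know of. Both obtain structure from a failed
attempt to embed a tree, as we do, but our proof does not use them.

\paragraph{Sparse covers and random walks.}
Dominated covers are analogous to the sparse covers of Awerbuch and
Peleg~\cite{AP90}, with containment in one neighborhood in place of a radius bound.
The alternative between fast mixing and a poorly expanding small set is familiar
from Arora, Barak, and Steurer~\cite{ABS15}. We express it through
hypercontractivity of Markov operators~\cite{AG76}. Reweighting by maximizers and
iterating the resulting inequality are standard devices in that area.

\section{Methodology}

\paragraph{Origins of the question.}
The question comes from comparing two parts of~\cite{AASW26}: the OMv filters in
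its Section~4, which can only delete ones, and the induced patterns in its
Section~8, which can also be destroyed by adding ones.

\paragraph{LLM use.}
The question, proofs, and text of this paper were produced by a language model
(Claude). The proofs have not been formally verified.

\section{Preliminaries}

We identify a matrix with a bipartite graph $G=(A,B,E)$ on its columns $A$ and rows
$B$. Neighborhoods $N(v)$ are always taken in $G$. If $v$ is the indicator vector
of $U\subseteq A$, then $Mv$ is the indicator vector of $N(U)=\bigcup_{a\in U}N(a)$.
For $X\subseteq A$ and $Y\subseteq B$, the subgraph induced by $X\cup Y$ is
$G[X,Y]$. It avoids every pattern that $G$ avoids. We work on a word RAM with
$O(\log n)$-bit words. A randomized algorithm must answer each query correctly
with probability at least $2/3$. Taking a majority over $O(\log n)$ independent
copies makes the error polynomially small.

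A family $\mathcal F$ of sets \emph{shatters} a set $S$ if every subset of $S$ is
the intersection of $S$ with a member of $\mathcal F$. Its \emph{VC-dimension} is
the largest size of a shattered set. The upper bounds use only the following two
external results.

\begin{proposition}[Sauer--Shelah~\cite{Sau72,She72} and Haussler~\cite{Hau95}]
\label{prop:vc}
Let $\mathcal F$ be a family of subsets of a finite set $S$, of VC-dimension at
most $k$.
\begin{enumerate}[label=(\alph*)]
\item We have $|\mathcal F|\le(|S|+1)^k$.
\item If $0<\theta\le1$ and any two members of $\mathcal F$ differ in more than
$\theta|S|$ elements, then $|\mathcal F|\le e(k+1)(2e/\theta)^k$.
\end{enumerate}
\end{proposition}

A graph is \emph{twin-free} if distinct vertices have distinct neighborhoods.

\begin{lemma}[Reduction to a Tree]\label{lem:tree}
Every forest pattern $H$ is a submatrix of a twin-free tree pattern $T$ with
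$k\le4v(H)+2$ vertices. If $G$ avoids $H$, then $G$ avoids $T$, and both
$\{N(a):a\in A\}$ and $\{N(b):b\in B\}$ have VC-dimension at most $k$.
\end{lemma}
\begin{proof}
Add a new column $z$ to $H$, and choose one vertex in each component of $H$. Join
the chosen vertex to $z$ directly if it is a row, and through a new row if it is a
column. Then attach a new leaf to every vertex of the resulting tree. This gives a
tree $T$ of the stated size that contains $H$ as a submatrix. Each new leaf belongs
to the neighborhood of only one vertex, and distinct new leaves have distinct
neighbors, so $T$ is twin-free.

Suppose that the column neighborhoods of $G$ shatter a set with as many rows as
$T$. Identify this set with the rows of $T$. For every column of $T$, choose a
column of $G$ with the required neighborhood in this set. The chosen columns are
distinct because $T$ is twin-free, so $G$ does not avoid $T$. The argument for row
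neighborhoods is symmetric.
\end{proof}

Throughout Sections~\ref{sec:cover} and~\ref{sec:omv}, $T$ and $k$ are as in
Lemma~\ref{lem:tree}, and $G$ avoids $H$.

\section{Dominated Covers in Graphs That Avoid a Forest}\label{sec:cover}

This section proves Theorem~\ref{thm:cover}. Let $N=|A|+|B|$.

\subsection{Random Walks Have Long Chords}

Let $\nu$ be a probability distribution on $A\times B$. Write $\mu(v)$ for the
probability that a pair drawn from $\nu$ contains $v$. Thus $\mu$ restricts to a
probability distribution on each side, and we disregard vertices with $\mu(v)=0$.
The \emph{$\nu$-walk} starts at a column drawn from $\mu$ and moves from $u$ to $v$
with probability $\nu(uv)/\mu(u)$. Its first $\ell$ steps follow
$v_0,\dots,v_\ell$ with probability
\begin{equation}\label{eq:walk}
   \frac{\prod_{i=1}^{\ell}\nu(v_{i-1}v_i)}{\prod_{i=1}^{\ell-1}\mu(v_i)}.
\end{equation}
Each $v_i$ is distributed according to $\mu$ on its side. For odd $\ell$, let
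$\nu^{(\ell)}$ be the distribution of $(v_0,v_\ell)\in A\times B$. It has the same
marginals as $\nu$. Since~\eqref{eq:walk} is invariant under reversing the walk,
cutting a walk into segments gives
\begin{equation}\label{eq:compose}
   (\nu^{(L)})^{(\ell)}=\nu^{(L\ell)}\qquad\text{for all odd $L$ and $\ell$.}
\end{equation}
The quantity $\nu^{(\ell)}(E)$ is the probability that the two ends of the walk are
adjacent in $G$.

\begin{lemma}[Short Chords]\label{lem:short}
If $\nu$ is supported on $E$, then $\nu^{(\ell)}(E)\ge1/k^2$ for some odd $\ell$
with $3\le\ell<k$.
\end{lemma}
\begin{proof}
Choose a map $\phi\colon V(T)\to V(G)$, sending columns to columns and rows to rows,
with probability
\[
   \frac{\prod_{uv\in E(T)}\nu(\phi(u)\phi(v))}
        {\prod_{u\in V(T)}\mu(\phi(u))^{\deg_T(u)-1}}.
\]
Summing over the image of a leaf gives the same expression for the tree without
that leaf, and for a single edge the expression is $\nu$. Hence this is a
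probability distribution, and the image of every path of $T$ has
distribution~\eqref{eq:walk}.

The map $\phi$ sends edges to edges. Suppose that it also sends every nonadjacent
column--row pair to a nonadjacent pair. Two vertices with the same image would
then have the same neighborhood in $T$, so $\phi$ is injective. This is impossible
because $G$ avoids $T$.

Thus some nonadjacent column--row pair is always mapped into $E$. There are fewer
than $k^2$ such pairs, so one of them is mapped into $E$ with probability at least
$1/k^2$. Take $\ell$ to be its distance in $T$.
\end{proof}

\begin{lemma}[Long Chords]\label{lem:long}
Let $\eta=1/(4k^4)$. If $\nu$ is supported on $E$, then for every integer $L_0\ge1$
there is an odd $L$ with $L_0\le L\le kL_0$ and $\nu^{(L)}(E)\ge\eta^{L-1}$.
\end{lemma}
\begin{proof}
Call an odd integer $L$ \emph{good} if $\nu^{(L)}(E)\ge\eta^{L-1}$. The integer $1$
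is good. We show that if $L$ is good, then so is $L\ell$ for some odd $\ell$ with
$3\le\ell<k$. The lemma follows by iterating until the length first reaches $L_0$.

Put $\tau=\nu^{(L)}$ and $c=\tau(E)\ge\eta^{L-1}$. Let $\nu'$ be $\tau$ conditioned
on $E$, and let $\mu'$ denote its marginals. Then $\nu'\le\tau/c$ pointwise.
Lemma~\ref{lem:short} gives an odd $\ell$ with $3\le\ell<k$ such that the
$\nu'$-walk of length $\ell$ has adjacent ends with probability at least $1/k^2$.

Call a vertex \emph{light} if $\mu'(v)<\mu(v)/(2k^3)$. Each position of the
$\nu'$-walk is light with probability at most $1/(2k^3)$. Therefore the walks with
adjacent ends and no light internal vertex have total probability at least
$1/(2k^2)$. By~\eqref{eq:walk}, the probability of each such walk under $\tau$ is at
least $c^\ell(2k^3)^{-(\ell-1)}$ times its probability under $\nu'$.
Using~\eqref{eq:compose} and $2k^2\le(2k)^{\ell-1}$, we obtain
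\[
   \nu^{(L\ell)}(E)=\tau^{(\ell)}(E)
   \ge\frac{c^\ell}{2k^2\,(2k^3)^{\ell-1}}
   \ge\eta^{(L-1)\ell}\,\eta^{\ell-1}
   =\eta^{L\ell-1}.\qedhere
\]
\end{proof}

\subsection{Finding One Rectangle}

Let $F\subseteq E$ be nonempty, let $x\in A$, and let $\alpha>0$. We define the
\emph{$(x,\alpha)$-core} of $F$ as follows. Start with the vertices of $A\cup N(x)$
that are incident to $F$. Repeatedly delete any vertex $v$ that has fewer than
$\alpha\deg_F(v)$ edges of $F$ leading to remaining vertices. The vertices that
survive form the core. Here $\deg_F(v)$ counts all edges of $F$ at $v$, and $N(x)$
is the neighborhood in $G$.

\begin{lemma}[Nonempty Core]\label{lem:core}
Let $0<\delta\le1/2$ and $L_0=\lceil\delta^{-1}\ln(1/\delta)\rceil$, and set
\[
   \alpha_0=\tfrac14\,\eta^{4kL_0}N^{-6\delta}.
\]
For every nonempty $F\subseteq E$ there is a column $x$ such that the
$(x,\alpha)$-core of $F$ is nonempty whenever $\alpha<\alpha_0$.
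\end{lemma}
\begin{proof}
Let $m=|F|$. Give each vertex incident to $F$ the weight $w(v)=\deg_F(v)/m$, and
disregard the other vertices. For a nonnegative function $f$ on one side, put
$\norm f_{t,w}=(\sum_v w(v)f(v)^t)^{1/t}$. Set
\[
   p=\frac{2}{1+\delta},\qquad q=\frac{2}{1-\delta},\qquad
   \rho=\frac qp\ge e^{2\delta},
\]
so that $1/p+1/q=1$.

\paragraph{Reweighting.}
For nonnegative functions $f$ on columns and $g$ on rows, define
\[
   \Phi(f,g)=\frac1m\sum_{ab\in F}f(a)g(b).
\]
By compactness, we can fix $f$ and $g$ that maximize $\Phi$ subject to
$\norm f_{p,w}=\norm g_{p,w}=1$. Let $\Lambda$ be the maximum. Constant functions
show that $\Lambda\ge1$. Define a probability distribution on $F$ by
\[
   \nu(ab)=\frac{f(a)g(b)}{m\Lambda}.
\]

We compute its marginals. If $\bar g(a)$ is the average of $g$ over the
$F$-neighbors of $a$, then $\Phi(f,g)=\sum_a w(a)f(a)\bar g(a)$. Since $f$ is
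optimal for this $g$, the equality case of H\"older's inequality gives
$\bar g=\Lambda f^{p-1}$. The same reasoning applies to the rows. Hence
\[
   \mu(a)=w(a)f(a)^p\qquad\text{and}\qquad\mu(b)=w(b)g(b)^p.
\]
Write $\norm\cdot_{t,\mu}$ for norms with respect to $\mu$. For all nonnegative
functions $\varphi$ on columns and $\psi$ on rows, the maximality of $\Lambda$ gives
\begin{equation}\label{eq:hyper}
   \sum_{ab\in F}\nu(ab)\varphi(a)\psi(b)
   =\frac{\Phi(f\varphi,g\psi)}{\Lambda}
   \le\norm{f\varphi}_{p,w}\norm{g\psi}_{p,w}
   =\norm\varphi_{p,\mu}\norm\psi_{p,\mu}.
\end{equation}

\paragraph{Mixing.}
For a nonnegative function $\psi$ on one side, let $P\psi(v)$ be the expected value
of $\psi$ after one step of the $\nu$-walk from a vertex $v$ on the other side. By
duality, \eqref{eq:hyper} says that $\norm{P\psi}_{q,\mu}\le\norm\psi_{p,\mu}$, on
either side. For $t\ge1$, Jensen's inequality gives $(P\psi)^t\le P(\psi^t)$, and so
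\[
   \norm{P\psi}_{tq,\mu}^{t}\le\norm{P(\psi^t)}_{q,\mu}
   \le\norm{\psi^t}_{p,\mu}=\norm\psi_{tp,\mu}^{t}.
\]
Applying this with $t=1,\rho,\dots,\rho^{L-1}$ shows that for every $L\ge1$,
\begin{equation}\label{eq:mix}
   \norm{P^L\psi}_{u,\mu}\le\norm\psi_{p,\mu},\qquad\text{where }u=p\rho^L.
\end{equation}

\paragraph{A heavy neighborhood.}
Take $L\in[L_0,kL_0]$ from Lemma~\ref{lem:long}. Choose a column $x$ that maximizes
$\beta=\mu(N(x))$. For every column $a$ with $\mu(a)>0$, keeping only the term of
$a$ in the left-hand side of~\eqref{eq:mix} gives
\[
   \mu(a)^{1/u}\,(P^L\one_{N(a)})(a)\le\mu(N(a))^{1/p}\le\beta^{1/p}.
\]
Consequently,
\[
   \eta^L\le\nu^{(L)}(E)=\sum_a\mu(a)\,(P^L\one_{N(a)})(a)
   \le\beta^{1/p}\sum_a\mu(a)^{1-1/u}\le\beta^{1/p}N^{1/u},
\]
where the last step uses concavity. Since $p\le2$ and
$p/u=\rho^{-L}\le e^{-2\delta L_0}\le\delta$, it follows that
\begin{equation}\label{eq:beta}
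   \beta\ge\eta^{2kL_0}N^{-\delta}.
\end{equation}

\paragraph{The core of this neighborhood.}
Suppose that the $(x,\alpha)$-core is empty. Orient every edge of $F$ between $A$
and $N(x)$ away from the endpoint that was deleted first. Each vertex $v$ then has
out-degree less than $\alpha\deg_F(v)$. By Cauchy--Schwarz, the edges oriented from
columns to rows satisfy
\[
   \frac1m\sum_{a\to b}f(a)g(b)
   \le\Bigl(\frac1m\sum_{a\to b}f(a)^2\Bigr)^{1/2}
      \Bigl(\frac1m\sum_{ab\in F}g(b)^2\Bigr)^{1/2}
   \le\sqrt\alpha\,\norm f_{2,w}\norm g_{2,w}.
\]
The same bound holds for the edges oriented from rows to columns.

Since $w(a)\ge1/m$ and $\norm f_{p,w}=1$, we have $f(a)\le m^{1/p}$. Hence
$\norm f_{2,w}^2\le m^{(2-p)/p}=m^\delta\le N^{2\delta}$, and likewise for $g$.
Therefore
\[
   \beta\le\Lambda\beta=\Phi(f,g\one_{N(x)})\le2\sqrt\alpha\,N^{2\delta}.
\]
Together with~\eqref{eq:beta}, this gives $\alpha\ge\alpha_0$.
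\end{proof}

\subsection{The Greedy Cover}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Start with $F=E$. While $F$ is nonempty, find the largest
$\alpha\in\{1,1/2,1/4,\dots\}$ for which some $(x,\alpha)$-core of $F$ is nonempty.
Output $(X,Y,x)$, where $X$ and $Y$ are the columns and rows of that core, and remove
from $F$ all edges in $X\times Y$. Every round removes an edge, and $Y\subseteq N(x)$,
so the output is a dominated cover.

By Lemma~\ref{lem:core}, every round has $\alpha\ge\alpha_0/2$. Whenever a vertex is
placed in a rectangle, its $F$-degree is positive and is multiplied by at most
$1-\alpha_0/2$. The overlap is thus at most
\[
   1+\frac{2\ln N}{\alpha_0}
   \le2^{O(\delta^{-1}\log(1/\delta))}\,N^{6\delta}\log N.
\]
For large $N$, take $\delta=\sqrt{\log\log N/\log N}$ to get the stated bound.

There are at most $N^2$ rounds. If $\alpha\le1/N$ and $xb\in F$, then both $x$ and $b$
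survive in the $(x,\alpha)$-core. Each round therefore tries $O(\log N)$ values of
$\alpha$. For each value it computes at most $N$ cores, in $O(N^2)$ time each. The
total time is $O(N^5\log N)\le O(N^6)$.
\end{proof}

\section{OMv in Matrices That Avoid a Forest}\label{sec:omv}

This section proves Theorem~\ref{thm:main} and Corollary~\ref{cor:connectivity}. Let
$|A|=|B|=n$. By Theorem~\ref{thm:cover}, there is a bound $\Delta=n^{o(1)}$, with
$\Delta\ge1$, on the overlap of the cover computed for any induced subgraph of $G$.
Set
\begin{equation}\label{eq:params}
   \sigma=\frac{\eps}{24k},\qquad
   \gamma=\frac{\eps\sigma}{4k},\qquad
   s=n^\sigma,\qquad r=n^\gamma,\qquad
   K=e(k+1)(4er)^k.
\end{equation}
Then $r\le s$ and $K=O(n^{\eps\sigma/4})$.

\subsection{Preprocessing}

The data structure is a rooted tree. Each node has a nonempty \emph{universe}
$S\subseteq B$, and it answers queries $(U,V)$ with $U\subseteq A$ and $V\subseteq S$.
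The root has universe $B$. A node is built in four steps.

\paragraph{Cells.}
Greedily choose a maximal set of columns whose neighborhoods in $S$ pairwise differ
in more than $|S|/(2r)$ elements. By Lemma~\ref{lem:tree} and
Proposition~\ref{prop:vc}(b), at most $K$ columns are chosen. Assign every column to
a chosen column from which it differs in at most $|S|/(2r)$ elements of $S$. This
partitions $A$ into at most $K$ \emph{cells}, and
\begin{equation}\label{eq:cell}
   |(N(x)\setminus N(a))\cap S|\le|S|/r
   \qquad\text{whenever $x$ and $a$ share a cell.}
\end{equation}

\paragraph{Stored rectangles.}
For every cell $C$, store a dominated cover of $G[C,S]$ from Theorem~\ref{thm:cover}.
The columns and the pivot of each stored rectangle belong to the same cell. Every
column lies in at most $\Delta$ stored rectangles, and every row lies in at most
$K\Delta$. We store with each vertex the list of rectangles containing it.

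A stored rectangle $(X,Y,x)$ is \emph{small} if $|Y|\le|S|/s$, and \emph{large}
otherwise. The sets $Y$ have total size at most $K\Delta|S|$, so there are at most
$K\Delta s$ large rectangles. Let $Z$ be the set of their pivots.

\paragraph{Representatives.}
Group the rows of $S$ by their neighborhood in $Z$, and choose one row from each
group. Let $R$ be the set of chosen rows. For $b\in S$, store the chosen row $\rep(b)$
of its group. Proposition~\ref{prop:vc}(a) and $K=O(s)$ give
\begin{equation}\label{eq:smallgraph}
   |Z|+|R|\le2(K\Delta s+1)^k\le n^{2k\sigma+o(1)}=n^{\eps/12+o(1)}.
\end{equation}

\paragraph{Children.}
Create a child with universe $Y$ for each small rectangle $(X,Y,x)$. Also create a
child with universe
\[
   S_{x,a}=(N(x)\setminus N(a))\cap S
\]
for each $x\in Z$ and each column $a$ in the cell of $x$. Empty universes are omitted.

\begin{lemma}[Preprocessing Time]\label{lem:prep}
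The tree has depth at most $1/\gamma$ and is built in $n^{O(k^2/\eps^2)}$ time.
\end{lemma}
\begin{proof}
By~\eqref{eq:cell} and $r\le s$, the universe of a child is smaller than that of its
parent by a factor of at least $r=n^\gamma$. This bounds the depth. Each node has at
most $2n^2$ children and takes polynomial time to build, and
$1/\gamma=96k^2/\eps^2$.
\end{proof}

\subsection{Answering a Query}

On a query $(U,V)$, a node executes the steps below. A recursive call is made only if
both of its sets are nonempty.

\begin{enumerate}[label=(\roman*)]
\item \textbf{Small rectangles.}
For every small rectangle $(X,Y,x)$, send the query $(U\cap X,V\cap Y)$ to the child
with universe $Y$.

\item \textbf{Active pivots.}
For $x\in Z$, let $U_x$ be the set of columns of $U$ that lie in a large rectangle with
pivot $x$. Let $Z'=\{x\in Z:U_x\ne\emptyset\}$, and choose $a_x\in U_x$ for each
$x\in Z'$.

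\item \textbf{The second cover.}
Compute a dominated cover of $G[Z',R]$ using Theorem~\ref{thm:cover}.

\item \textbf{Report and recurse.}
For every rectangle $(X',Y',z)$ of this cover, form
\[
   U'=\bigcup_{x\in X'}U_x
   \qquad\text{and}\qquad
   V'=\{b\in V:\rep(b)\in Y'\}.
\]
Report each row of $V'\cap N(a_z)$, with witness $a_z$. Send the query
$(U',V'\setminus N(a_z))$ to the child with universe $S_{z,a_z}$.
\end{enumerate}

\begin{lemma}[Correctness]\label{lem:correct}
A query $(U,V)$ reports exactly the rows of $N(U)\cap V$, each with a neighbor in $U$.
\end{lemma}
\begin{proof}
We first check that the calls in step (iv) are valid. The pivot $z$ belongs to $Z'$,
so $a_z$ is defined and lies in the cell of $z$. If $b\in V'$, then
$\rep(b)\in Y'\subseteq N(z)$. The rows $b$ and $\rep(b)$ have the same neighbors in
$Z$, so $b\in N(z)$. Thus $V'\setminus N(a_z)\subseteq S_{z,a_z}$.

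All calls use subsets of $U$ and $V$, so every report is correct. For the converse,
we use induction on $|S|$. Let $ab$ be an edge with $a\in U$ and $b\in V$. It lies in
some stored rectangle $(X,Y,x)$. If this rectangle is small, step (i) passes both $a$
and $b$ to a child, which reports $b$.

If it is large, then $a\in U_x$, so $x\in Z'$. Since $b\in Y\subseteq N(x)$, the
vertices $x$ and $\rep(b)$ are adjacent in $G[Z',R]$. Some rectangle $(X',Y',z)$ of the
second cover contains this edge, and for that rectangle $a\in U'$ and $b\in V'$.
Step (iv) either reports $b$ directly or passes both $a$ and $b$ to a child, which
reports $b$.
\end{proof}

\begin{lemma}[Query Time]\label{lem:time}
A query $(U,V)$ at the root, with $U$ and $V$ nonempty, takes
$(|U|+|V|)\,n^{3\eps/4+o(1)}$ time.
\end{lemma}
\begin{proof}
The \emph{size} of a call is its number of columns plus its number of rows. Consider a
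call of size $t$. The calls it makes in step (i) have total size at most $K\Delta t$.
In steps (ii)--(iv), each column belongs to at most $\Delta$ sets $U_x$, each $x\in Z'$
belongs to at most $\Delta$ sets $X'$, and each representative belongs to at most
$\Delta$ sets $Y'$. Hence the calls in step (iv) have total size at most $\Delta^2t$.

All these sets can be formed by scanning the lists of the vertices in the call and
sorting, without visiting any other stored rectangle. This takes $\tO(K\Delta^2t)$
time. By~\eqref{eq:smallgraph}, step (iii) takes $O((|Z|+|R|)^6)\le n^{\eps/2+o(1)}$
time. Excluding recursion, the call therefore costs at most $t\,n^{\eps/2+o(1)}$.

It remains to bound the total size of all calls. Label each call by the sequence of
steps, (i) or (iv), that leads to it from the root. A label has length at most
$1/\gamma$, so there are $O(1)$ labels. Step (i) shrinks the universe by a factor of at
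least $s=n^\sigma$, so it occurs at most $1/\sigma$ times in a label. The calls with
any one label thus have total size at most
\[
   (|U|+|V|)\,K^{1/\sigma}\Delta^{2/\gamma}\le(|U|+|V|)\,n^{\eps/4+o(1)},
\]
by~\eqref{eq:params}. Multiplying by $n^{\eps/2+o(1)}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Lemmas~\ref{lem:prep}, \ref{lem:correct}, and~\ref{lem:time}, and use
$k=O(v(H))$. Repeated reports of a row are removed by sorting. To compute $Mv$, let $U$
be the support of $v$ and let $V=B$.
\end{proof}

\subsection{Connectivity in Induced Subgraphs}

\begin{proof}[Proof of Corollary~\ref{cor:connectivity}]
The proof of Theorem~\ref{thm:main} uses only $|A|,|B|\le n$. The transpose of the matrix
of $G$ avoids the transpose of $H$, which is also a forest. Build the data structure,
with parameter $\eps/2$, for both the matrix and its transpose.

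We run Bor\r{u}vka's algorithm on $G[W]$, starting from the edgeless forest. In each
round, give the trees of the current forest distinct labels of $O(\log n)$ bits. For
each bit position and each $j\in\{0,1\}$, take the columns of $W$ whose label has $j$ in
that position and the rows of $W$ whose label has $1-j$. Query this pair of sets in both
data structures. Every vertex with a neighbor in another tree receives such a neighbor
as a witness.

Add the witness edges one at a time, skipping any that would close a cycle. The number
of trees that do not yet span a component of $G[W]$ drops by at least half. There are
$O(\log n)$ rounds, so the total time is $\tO(|W|n^{\eps/2})\le O(|W|n^\eps)$.
\end{proof}

\section{Lower Bounds from Filters}

This section proves Theorem~\ref{thm:cycles}, Corollary~\ref{cor:dichotomy}, and
Proposition~\ref{prop:barrier}. We use the filtering lemma
of~\cite[Section~4]{AASW26} in the following form. Inequalities between matrices are
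entrywise.

\begin{lemma}[Filtering~\cite{AASW26}]\label{lem:filter}
Let $M$ and $F$ be Boolean $n\times n$ matrices, where $F$ has $m\ge1$ ones. In
randomized polynomial time, we can write $M$ as the OR of $O((n^2/m)\log n)$ matrices
$M_i$, each satisfying $M_i\le F_i$ for a matrix $F_i$ obtained from $F$ by permuting
rows and columns.
\end{lemma}
\begin{proof}
Choose $\lceil3(n^2/m)\ln n\rceil$ matrices $F_i$ using independent uniform
permutations, and put $M_i=M\wedge F_i$. A fixed position is zero in every $F_i$ with
probability at most $n^{-3}$. Hence all positions are covered with probability at least
$1-1/n$. We can check this and repeat if necessary.
\end{proof}

\subsection{Patterns with Cycles}

\begin{proof}[Proof of Theorem~\ref{thm:cycles}]
We use the classical greedy construction of graphs of large girth. Let $n$ be large
enough that $D=\lfloor(n/4)^{1/(2g-1)}\rfloor\ge2$. Start with $n$ columns, $n$ rows, and
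no edges. As long as possible, join a column and a row that both have degree less than
$D$ and are at distance greater than $2g-1$. The resulting graph $F$ has no cycle of
length at most $2g$.

We claim that $F$ has at least $nD/2$ edges. This is clear if all columns have degree
$D$. Otherwise, take a column of smaller degree. At most
$D+D^3+\dots+D^{2g-1}\le n/2$ rows are within distance $2g-1$ of it, and every other
row has degree $D$.

Given an arbitrary matrix $M$, apply Lemma~\ref{lem:filter} with this filter. It produces
$\tO(n/D)$ matrices $M_i$ with no cycle of length at most $2g$. Each of them avoids every
member of $\mathcal H$. Preprocess them separately, with error reduction if needed, and
answer a query $v$ by the OR of the vectors $M_iv$. This takes $\tO((n/D)Q(n))$ time.

For the last assertion, consider a dominated cover of $F$. Since $F$ has no $4$-cycle, in
a rectangle $(X,Y,x)$ every column other than $x$ has at most one neighbor in $Y$. The
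rectangle thus contains at most $|X|+|Y|$ edges. Summing over rectangles shows that the
overlap is at least $(nD/2)/(2n)=D/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Theorem~\ref{thm:main} shows that (b) implies (a). Suppose that (a) holds and (b) fails.
Since $\mathcal H$ is finite, Theorem~\ref{thm:cycles} applies for some $g$. Taking
$\eps<1/(2g-1)$ gives a combinatorial algorithm for unrestricted OMv with preprocessing
time $O(n^c)$ and query time $O(n^{2-\delta})$, for constants $c\ge2$ and $0<\delta<1$.

To multiply two Boolean matrices, cut the first into blocks of side $n^{1/c}$ and
preprocess every block. This takes $\tO(n^{3-2/c})$ time, including error reduction.
Multiplying by the $n$ columns of the second matrix, block by block, takes
$\tO(n^{3-\delta/c})$ time. This contradicts Conjecture~\ref{conj:bmm}.
\end{proof}

\subsection{Circuits and Integer Products}

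\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
In the path $P_{4h}$, the vertices at positions $1,3,\dots,2h-1$ and
$2h+2,2h+4,\dots,4h$ form an $h\times h$ all-zero submatrix, as claimed.

Choose each entry of an $n\times n$ matrix $F$ to be $1$ independently with probability
$n^{-2/h}/2$. The expected number of $h\times h$ all-one submatrices is at most
$2^{-h^2}$. By Markov's inequality and a Chernoff bound, with probability at least $1/2$
for large $n$, there is no such submatrix and $F$ has at least $n^{2-2/h}/4$ ones. Both
properties can be checked in polynomial time. Fix such an $F$, and let $J$ be the all-one
matrix. For every Boolean $F'\le F$, the matrix $J-F'$ has no $h\times h$ all-zero
submatrix, so it avoids $H$.

For (a), these matrices define $2^{\Omega(n^{2-2/h})}$ distinct maps $v\mapsto Mv$. For
$t\ge n$, there are only $2^{O(t\log t)}$ circuits with $n$ inputs, $n$ outputs, and at
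most $t$ gates.

For (b), apply Lemma~\ref{lem:filter} to an arbitrary matrix $M$, obtaining
$\tO(n^{2/h})$ matrices $M_i$. Each $J-M_i$ avoids $H$. Over the integers,
$M_iv=Jv-(J-M_i)v$, and $Jv$ takes $O(n)$ time to compute. The union of the supports of
the vectors $M_iv$ is the support of the Boolean product $Mv$.
\end{proof}

\section{Conclusion}

Avoiding a forest allows Boolean OMv queries in $O(n^{1+\eps})$ time after polynomial
preprocessing. For combinatorial algorithms under the BMM Conjecture, no other pattern
allows this for every $\eps$. Three questions remain.

\begin{itemize}
\item Can the preprocessing in Theorem~\ref{thm:main} be reduced to $n^{2+\eps}$ for every
forest? The obstacle in our construction is the number of universes $S_{x,a}$.
\item Can a single polynomial preprocessing bound support query time $n^{1+o(1)}$ for a
given forest?
\item Do filters also predict the exact query exponent for patterns with cycles? A first
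case is the $6$-cycle, whose densest filters have $\Theta(n^{4/3})$ ones.
\end{itemize}

\end{document}
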